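# The Price of Regular Service Times in Point Process Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point process sampler of Stewart and Sahani retains each event for a fixed time, whereas the birth-death sampler retains it for an exponential time. They conjectured that the former always has the larger effective sample size. We study samplers with a constant base intensity and independent, identically distributed service times, on count targets with downward-closed support and finite mean. With Erlang service of order two, three or four, the asymptotic variance never exceeds that of the birth-death sampler, for any such target and any integrable observable. Order four raises the effective sample size on Poisson targets by 60%. In the other direction, every service law with coefficient of variation at most $c\in(0,1]$ has less than $12c$ times the birth-death effective sample size on some three-state target. The conjecture therefore fails for every sufficiently regular law. The constant $12$ is optimal as $c\downarrow0$: the worst-case variance ratio for Erlang service of order $k$ is $(1+o(1))\sqrt k/12$.

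## 1. Introduction

Removing randomness from a Monte Carlo algorithm often improves it, but can also leave parts of its state nearly frozen. Both effects occur in the sampler of Stewart and Sahani (2026), which extends the neural sampler of Buesing et al. (2011). Its target is a probability mass function

$$\pi(y)=\frac{f(y)}{Z\,y_1!\cdots y_d!},\qquad y\in\mathbb Z_{\ge0}^d,$$

with downward-closed support $R_Y$. With a constant base intensity, points arrive on component $i$ at rate

$$\lambda_i(y)=f(y+e_i)/f(y)$$

whilst the counts equal $y$, and each point stays for one unit of time. Exponential stays give the usual birth-death sampler instead. In simulations, Stewart and Sahani found that fixed stays multiply the effective sample size (ESS) by between 1.4 and 2.0. They conjectured an improvement for every target (§6.5 of the March 2026 version), and also raised the possibility of general service times.

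Here we ask what can be guaranteed over all targets when the service law is chosen in advance. A law with mean one and standard deviation $c$ multiplies the birth-death ESS by $2/(1+c^2)$ on Poisson targets, which favours small $c$. For constant base intensity and targets with finite mean, we prove three results.

1. Erlang service of order at most four is never less efficient than exponential service (Theorem 1). A gain of $1.6$ on Poisson targets is thus available with no loss on any target.
2. Every law with standard deviation at most $c\in(0,1]$ multiplies the ESS by less than $12c$ on some target supported on $\{0,1,2\}$ (Theorem 2).
3. Erlang laws guarantee a factor $(12-o(1))c$ as $c\downarrow0$, uniformly over targets and dimensions (Theorem 3). The obstruction in Theorem 2 is therefore asymptotically exact.

In queueing theory, it is classical that the stationary counts of such systems depend on the service law only through its mean (Burman, 1981; Zachary, 2007). Asymptotic variances are not insensitive in this way, and Srikant and Whitt (1996) give approximations to them for loss systems. We know of no earlier comparison of these variances between service laws that holds uniformly over state-dependent arrival rates.

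The other close line of work concerns Gibbs samplers, since the fixed-window sampler is a limit of systematic scans. With two components, systematic scan has no larger asymptotic variance than random scan (Greenwood et al., 1998; Andrieu, 2016). With many components, its mixing or relaxation time can be worse by a power of their number (He et al., 2016; Gaitonde and Mossel, 2024; Kwon, 2026). The resulting performance guarantees are lost in the limit of infinitely many blocks needed here.

## 2. Preliminaries

Throughout, a *target* has downward-closed support with more than one element, and finite mean. An *observable* is a real function $\varphi\in L^1(\pi)$. A *service law* $G$ is a distribution on $(0,\infty)$ with mean one.

In the *$G$-sampler*, points arrive at the rates $\lambda_i(S(t))$ and stay for independent $G$-distributed times, where $S(t)$ counts the points present. The Erlang law $\mathrm E_k$ is the law of a sum of $k$ independent exponential variables of rate $k$. Its standard deviation is $k^{-1/2}$. The $\mathrm E_1$-sampler is the birth-death sampler, for which we use the subscript BD.

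The balance equations $\pi(y)\lambda_i(y)=(y_i+1)\pi(y+e_i)$ hold, and the mean total arrival rate under $\pi$ is finite. Under these two conditions, Theorem 2 of Zachary (2007) gives a stationary law in which $S\sim\pi$ and, given $S$, the residual service times are independent with density $r\mapsto G((r,\infty))$.

The empty state has positive mass and is accessible from every state. Successive entrances to it divide the path into independent cycles, whose length $C$ satisfies $1/E(C)=\pi(0)\sum_i\lambda_i(0)$. We use the *occupation formula*: the expected integral of a function of the state over a cycle is $E(C)$ times its stationary mean (Asmussen, 2003, Chapter VI). Define

$$\sigma_G^2(\varphi)=\frac1{E(C)}\,E\Biggl[\Bigl(\int_0^C\{\varphi(S(t))-\pi(\varphi)\}\,\mathrm dt\Bigr)^2\Biggr]\in[0,\infty].\tag{1}$$

The time average of $\varphi$ obeys a central limit theorem exactly when this quantity is finite, and it is then the limiting variance (Glynn and Whitt, 2002). For a finite irreducible Markov chain with generator $\mathcal A$ and centred $\varphi$, it is twice the stationary mean of $\varphi u$, where $-\mathcal Au=\varphi$.

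The *worst-case loss* $L(G)$ is the smallest $K\in[0,\infty]$ such that

$$\sigma_G^2(\varphi)\le K\sigma_{\mathrm{BD}}^2(\varphi)$$

for all dimensions, targets and observables.

The counts jump at the same mean rate for every $G$, so comparisons per jump and per unit time agree. Let $\Sigma_G$ be the asymptotic covariance matrix of the counts. Whenever we refer to the multivariate ESS of Vats et al. (2019), we assume that the target covariance and $\Sigma_{\mathrm{BD}}$ are finite and nonsingular. Then

$$\frac{\mathrm{ESS}_G}{\mathrm{ESS}_{\mathrm{BD}}}=\Bigl(\frac{\det\Sigma_{\mathrm{BD}}}{\det\Sigma_G}\Bigr)^{1/d}\ge\frac1{L(G)},\tag{2}$$

where the inequality follows by considering linear observables.

Finally, we need functions of the counts together with some tagged points. Suppose $R_Y$ is finite. For $I=(i_1,\dots,i_\ell)$, put $e_I=e_{i_1}+\dots+e_{i_\ell}$. Let $\mathcal H_\ell$ be the space of complex functions of the pairs $(y;I)$ with $y\in\mathbb Z_{\ge0}^d$ and $y+e_I\in R_Y$, with inner product

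$$\langle F,F'\rangle=\sum_{y,I}\frac{f(y+e_I)}{Z\,y_1!\cdots y_d!}F(y;I)\overline{F'(y;I)}.$$

Thus $\mathcal H_0=L^2(\pi)$, and $\mathcal H_\ell=\{0\}$ for large $\ell$. The gradient $\nabla:\mathcal H_\ell\to\mathcal H_{\ell+1}$ and its adjoint are

$$\begin{aligned}\nabla F(y;I,i)&=F(y+e_i;I)-F(y;I),\\ \nabla^*F(y;I)&=\sum_i\{y_iF(y-e_i;I,i)-\lambda_i(y+e_I)F(y;I,i)\},\end{aligned}$$

where terms with zero coefficient are omitted. On $\mathcal H_0$, the operator $-\nabla^*\nabla$ is the birth-death generator. Hence, for centred $\varphi$,

$$\sigma^2_{\mathrm{BD}}(\varphi)=2\|\nabla h\|^2,\qquad\text{where }\nabla^*\nabla h=\varphi.\tag{3}$$

## 3. Erlang service for sampling

In the $\mathrm E_k$-sampler, regard each point as passing through stages $0,\dots,k-1$, leaving each at rate $k$. The multiset $x$ of pairs (component, stage) is then a Markov chain, whose generator we call $\mathcal A$.

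Let $\nu$ be the law with counts distributed as $\pi$ and with independent uniform stages. If $x$ has counts $y$, every transition of the loop

$$x\to x+(i,0)\to\dots\to x+(i,k-1)\to x$$

carries the same flux $\nu(x)\lambda_i(y)$. These loops partition the transitions, so $\nu$ is stationary.

**Theorem 1.** *Let $k\in\{2,3,4\}$. For every target with downward-closed support and finite mean, and every $\varphi\in L^1(\pi)$,*

$$\sigma^2_{\mathrm E_k}(\varphi)\le\sigma^2_{\mathrm{BD}}(\varphi).$$

*In particular, $\mathrm{ESS}_{\mathrm E_k}\ge\mathrm{ESS}_{\mathrm{BD}}$.*

*Proof.* We expand the solution of the Poisson equation according to the number of stages on which it depends. Expansions by degree are familiar for interacting particle systems (Landim et al., 2004). The first part of the argument is valid for all $k\ge2$ and will be used again for Theorem 3. We begin with a reduction proved in Appendix A.1.

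**Lemma 1.** *Let $0<K<\infty$. If $\sigma^2_{\mathrm E_k}\le K\sigma^2_{\mathrm{BD}}$ for all observables of all finitely supported targets, then $L(\mathrm E_k)\le K$.*

Assume, then, that $R_Y$ is finite and $\varphi$ is centred. Take a real solution of $-\mathcal Au=\varphi$, and put $v(x;i)=u(x+(i,0))-u(x)$.

Let $\zeta$ be a primitive $k$th root of unity. A *letter* is a nonzero residue modulo $k$, and sums over $n$ or $m$ run over letters. Given $(y;I)$, let $X$ consist of untagged points with counts $y$ and tagged points $(i_1,J_1),\dots,(i_\ell,J_\ell)$, with all stages independent and uniform. For a word $\mathbf n=n_1\cdots n_\ell$, possibly empty, define $u_{\mathbf n}\in\mathcal H_\ell$ and $v_{\mathbf n}\in\mathcal H_{\ell+1}$ by

$$u_{\mathbf n}(y;I)=E\bigl[u(X)\zeta^{-\sum_qn_qJ_q}\bigr],\qquad v_{\mathbf n}(y;I,i)=E\bigl[v(X;i)\zeta^{-\sum_qn_qJ_q}\bigr].$$

Write $\mathbf nm$ for $\mathbf n$ with $m$ appended, and $\mathbf n\setminus q$ for $\mathbf n$ with its $q$th letter deleted. Set

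$$r_m=k(1-\zeta^m),\qquad a=\frac{k+1}{2k},\qquad b=\frac{k^2-1}{6k},\qquad t_{\mathbf n,m}=r_mu_{\mathbf nm}+\zeta^mv_{\mathbf n},$$

$$D_{\mathbf n}=a\|v_{\mathbf n}\|^2+\frac1{2k}\sum_m\|t_{\mathbf n,m}\|^2,\qquad P_\ell=\frac1{\ell!}\sum_{|\mathbf n|=\ell}\operatorname{Re}\langle v_{\mathbf n},\nabla u_{\mathbf n}\rangle.$$

The next lemma, proved in Appendix A.2, expresses the Poisson equation in these terms.

**Lemma 2.** *For every letter $n$ and every word $\mathbf n$,*

$$\nabla^*v_\varnothing=\varphi,\qquad\nabla^*v_n=-t_{\varnothing,n},\qquad v_{\mathbf n}=\nabla u_{\mathbf n}+\sum_mu_{\mathbf nm}.\tag{4}$$

*If $\mathbf n$ is nonempty, then*

$$\langle v_{\mathbf n},\nabla u_{\mathbf n}\rangle=-\sum_q\langle t_{\mathbf n\setminus q,\,n_q},u_{(\mathbf n\setminus q)n_q}\rangle.\tag{5}$$

*For every $\ell\ge0$ and every word $\mathbf n$, respectively,*

$$P_\ell-P_{\ell+1}=\frac1{\ell!}\sum_{|\mathbf n|=\ell}D_{\mathbf n},\qquad D_{\mathbf n}\ge a\|v_{\mathbf n}\|^2+\frac1b\|\nabla u_{\mathbf n}-av_{\mathbf n}\|^2.\tag{6}$$

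Since $P_\ell=0$ for large $\ell$, we have $P_0\ge P_1\ge\dots\ge0$. Put $p=\nabla u_\varnothing$. By (3) and (4),

$$\tfrac12\sigma^2_{\mathrm E_k}(\varphi)=\langle\varphi,u_\varnothing\rangle=P_0=\langle\nabla h,p\rangle.$$

The Cauchy–Schwarz inequality therefore gives the criterion

$$\|p\|^2\le KP_0\quad\Longrightarrow\quad\sigma^2_{\mathrm E_k}(\varphi)\le K\sigma^2_{\mathrm{BD}}(\varphi).\tag{7}$$

The empty word in (6) already gives $K=a+b=(k+1)(k+2)/(6k)$. This exceeds one for $k\ge3$, so we turn to words of length one.

For $j$ modulo $k$, let $w_j=\sum_n\zeta^{nj}u_n$ and $V_j=\sum_n\zeta^{nj}v_n$. These functions are real, and each of the sequences $w$ and $V$ sums to zero over $j$. By (4), $v_\varnothing=p+w_0$, so $P_0=\|p\|^2+\langle p,w_0\rangle$. It suffices to show that $\langle p,w_0\rangle\ge0$.

Define inner products of sequences by averaging over $j$. Parseval's identity and (6) give

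$$\langle V,\nabla w\rangle=P_1\ge a\|V\|^2+b^{-1}\|\nabla w-aV\|^2.$$

On completing the square, this becomes

$$\|\nabla w-(a+b/2)V\|\le(b/2)\|V\|.\tag{8}$$

We exploit this constraint with a multiplier, as is done in feedback stability theory (Megretski and Rantzer, 1997). We need a linear isometry $\Theta$ of $\{z\in\mathbb R^k:\sum_jz_j=0\}$ such that

$$(\Theta z)_{k-1}=-z_0,\qquad z\cdot\Theta z\ge\frac{|z|^2}{k-1},\qquad Q(z):=\sum_j(z_j-z_{j+1})(\Theta z)_j\ge z_0^2.\tag{9}$$

For $k=2$, take the identity, for which $Q(z)=4z_0^2$. For $k=3$, take $\Theta z=-(z_1,z_2,z_0)$, for which $z\cdot\Theta z=|z|^2/2$ and $Q(z)=3|z|^2/2$. For $k=4$, take

$$\Theta z=\bigl(z_3+\tfrac23z_0,\ z_1+\tfrac23z_0,\ z_2+\tfrac23z_0,\ -z_0\bigr).$$

Using $\sum_jz_j=0$, we find that this map preserves the sum and the norm, and that

$$\begin{aligned}z\cdot\Theta z&=\tfrac13|z|^2+\tfrac13(z_1-z_2)^2,\\ Q(z)-z_0^2&=\bigl(\tfrac23z_0^2+\tfrac13z_0z_3+z_3^2\bigr)+\bigl(z_1^2-z_1z_2+z_2^2\bigr)\ge0.\end{aligned}$$

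Let $\Theta$ act on the index $j$ of our sequences. It commutes with $\nabla$, and (9) applies at each argument $(y;I)$. By (8) and the second property in (9),

$$\langle V,\Theta\nabla w\rangle\ge\Bigl(\frac{a+b/2}{k-1}-\frac b2\Bigr)\|V\|^2=\frac{(k+1)^2(4-k)}{12k(k-1)}\|V\|^2\ge0.$$

On the other hand, multiplying the second equation in (4) by $\zeta^{nj}$ and summing gives

$$-\nabla^*V_j=k(w_j-w_{j+1})+(k\mathbf 1_{\{j=k-1\}}-1)v_\varnothing.$$

As $\Theta w$ sums to zero, the first and third properties in (9) yield

$$0\le\langle\nabla^*V,\Theta w\rangle=\langle v_\varnothing,w_0\rangle-\sum_j\langle w_j-w_{j+1},(\Theta w)_j\rangle\le\langle v_\varnothing,w_0\rangle-\|w_0\|^2=\langle p,w_0\rangle.$$

Thus (7) applies with $K=1$. ∎

The size of the improvement depends on the target and the observable.

**Example 1 (Poisson targets).** Let $\pi$ be Poisson with mean $\Lambda$, and let $G$ have variance $c^2$. Arrivals form a Poisson process, and $\int_0^TS(t)\,\mathrm dt$ differs from their total service time by a term bounded in probability. The asymptotic variance of the count is therefore $\Lambda(1+c^2)$, and

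$$\mathrm{ESS}_G/\mathrm{ESS}_{\mathrm{BD}}=2/(1+c^2).$$

We call this the *Poisson gain* of $G$. It equals $1.6$ for $\mathrm E_4$ and $2$ for deterministic service.

**Example 2 (Parity).** Let $\pi$ be uniform on $\{0,1\}^d$ with $d$ even, and let $\varphi(y)=(-1)^{y_1+\dots+y_d}$. The components evolve independently and each jumps at mean rate one. The autocorrelation $\rho(t)$ of $(-1)^{S_i}$ is therefore at least $1-2t$, so

$$\sigma^2_{\mathrm E_k}(\varphi)=2\int_0^\infty\rho(t)^d\,\mathrm dt\ge\frac1{d+1}.$$

For exponential service, $\rho(t)=e^{-2t}$ and $\sigma^2_{\mathrm{BD}}(\varphi)=1/d$. Hence $L(\mathrm E_k)$ is exactly one for $k\le4$.

The stages need not be simulated. The following implementation uses $d$ intensities and one priority-queue update per jump.

**Algorithm 1 (The $\mathrm E_4$-sampler).** Start with $t=0$, $s=0$ and an empty priority queue of departures. Repeat these steps.

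1. Draw an exponential time $\delta$ of rate $\sum_i\lambda_i(s)$, taking $\delta=\infty$ if the rate is zero.
2. If a departure is due before $t+\delta$, advance $t$ to the earliest one, delete it, and decrease its component of $s$ by one.
3. Otherwise, advance $t$ by $\delta$, choose $i$ with probability proportional to $\lambda_i(s)$, and increase $s_i$ by one. Schedule the new point to depart at $t-\frac14\log(U_1U_2U_3U_4)$, for fresh independent uniform variables $U_1,\dots,U_4$.

## 4. Properties of nearly deterministic service

### 4.1. A lower bound for every service law

One might hope that a different law combines the guarantee of Theorem 1 with a Poisson gain arbitrarily close to two. The following result, proved in Appendix A.3, rules this out.

**Theorem 2.** *Let $0<c\le1$, and let $G$ have mean one and variance at most $c^2$. Consider the target on $\{0,1,2\}$ with*

$$f(0)=1,\qquad f(1)=\alpha,\qquad f(2)=\alpha/c.$$

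*For all sufficiently small $\alpha>0$, the observable $\varphi(y)=y$ satisfies*

$$\sigma_G^2(\varphi)>\frac{\sigma^2_{\mathrm{BD}}(\varphi)}{12c}.$$

*Equivalently, $\mathrm{ESS}_G<12c\,\mathrm{ESS}_{\mathrm{BD}}$.*

Deterministic service meets the hypothesis for every $c$, so its ESS ratio has no positive lower bound. More generally, every law with Poisson gain at least $288/145$ loses to the birth-death sampler on some target.

Informally, when one of two points departs, it is replaced after a time of order $c$. The system empties only if two departures nearly coincide. The lag between the two departure streams changes by about $c$ per service, so streams that have separated take a time of order $c^{-2}$ to meet again. With exponential service the wait is of order $c^{-1}$. A related slow motion of the scan phase occurs in the discrete pyramid of He et al. (2016).

### 4.2. Optimality of Erlang service

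As $c\downarrow0$, neither additional states nor additional dimensions make the loss of Erlang service asymptotically larger than this. The proof is in Appendix A.4.

**Theorem 3.** *For $k\ge2$, the worst-case loss over targets with downward-closed support and finite mean satisfies*

$$\frac{\sqrt k}{12}<L(\mathrm E_k)\le\frac{\sqrt k}{12}+O\bigl(k^{3/8}(\log k)^{3/4}\bigr),$$

*with an absolute implied constant. Consequently, as $c\downarrow0$,*

$$\inf_{G:\,\operatorname{var}(G)\le c^2}L(G)\sim\frac1{12c},\qquad\sup_{G:\,\operatorname{var}(G)\le c^2}\ \inf_\pi\frac{\mathrm{ESS}_G}{\mathrm{ESS}_{\mathrm{BD}}}\sim12c.$$

By Example 1, a Poisson gain of at least $2-\varepsilon$ means that $\operatorname{var}(G)\le\varepsilon/(2-\varepsilon)$. The best ESS ratio that can then be guaranteed on all targets is $(1+o(1))\sqrt{72\varepsilon}$ as $\varepsilon\downarrow0$.

## 5. Application: stochastic neural networks

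In the network of Stewart and Sahani (2026) with constant base intensity, neuron $i$ fires at rate

$$\lambda_i(y)=\exp\{(Wy+\beta)_i-\exp(a_1y_i+a_0)\},$$

where $W$ is symmetric and $a_1>0$. The target has finite moments of all orders.

Suppose each spike remains in the count for an $\mathrm E_4$-distributed time, shared by all its synapses. The target is unchanged, and Theorem 1 applies for all weights and biases. In particular, the learning statistics $Y_i$, $Y_iY_j$ and $Y_i(Y_i-1)/2$ are estimated with asymptotic variance no larger than under birth-death dynamics. This remains true when some neurons are clamped, and it also holds for Boltzmann machines.

The obstruction already appears with two binary neurons. Take $f(0,0)=1$, $f(1,0)=f(0,1)=\alpha/2$ and $f(1,1)=\alpha/(2c)$, which for small $\alpha$ is a Boltzmann machine with one excitatory connection. Its total count is the process of Theorem 2. Spike durations with standard deviation at most $c\le1$ thus inflate the asymptotic variance of the total activity by more than $1/(12c)$, once $\alpha$ is small enough.

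## 6. Discussion

Theorems 2 and 3 give the asymptotically exact cost of approaching deterministic service. They do not locate the point at which a cost first appears. Erlang service dominates exponential service for $k\le4$ and fails to do so for $k\ge144$, and we have not settled the orders in between. Over all dominating laws, the supremum of the Poisson gain lies between $8/5$ and $288/145$.

Our comparisons are per jump and make no claim about CPU time. They also assume a constant base intensity and a service law chosen without reference to the target. It remains to be seen what can be guaranteed when an oscillatory or history-dependent base intensity is tuned to each target.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $\varphi$ be centred, with $\sigma^2_{\mathrm{BD}}(\varphi)<\infty$. For the birth-death sampler started at $y$, let $h(y)$ be the expected integral of $\varphi$ until the hitting time of $0$, so that $h(0)=0$. It is finite by irreducibility and the occupation formula.

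First-step analysis gives $\nabla^*\nabla h=\varphi$ pointwise away from $0$. The equation also holds at $0$, because the cycle integral of $\varphi$ has mean zero.

Starting from $0$, the process

$$h(S(t\wedge C))+\int_0^{t\wedge C}\varphi(S(s))\,\mathrm ds$$

is the conditional expectation of the cycle integral given the path up to time $t$. It is thus an $L^2$-bounded martingale of finite variation that starts at zero. Its terminal second moment is the expected sum of its squared jumps. By the occupation formula and detailed balance, this equals $2E(C)\|\nabla h\|^2$. Hence (3) remains valid.

For $N\ge1$, restrict $f$ to $\{0,\dots,N\}^d$, with normalizing constant $Z_N\uparrow Z$. Let $-\varphi_N$ be the restricted birth-death generator applied to $h$. Then $\varphi_N$ is centred under the restricted target and agrees with $\varphi$ on $R_Y\cap\{0,\dots,N-1\}^d$. By (3), its birth-death asymptotic variance is at most $(Z/Z_N)\sigma^2_{\mathrm{BD}}(\varphi)$.

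Couple each restricted Erlang sampler with the original until a count first reaches $N$. A cycle almost surely has finitely many jumps, so the cycle integrals of $\varphi_N$ and $\varphi$ agree for all large $N$. The mean cycle lengths are $(Z_N/Z)E(C)$. Fatou's lemma in (1) now gives

$$\sigma^2_{\mathrm E_k}(\varphi)\le\liminf_{N\to\infty}K\frac Z{Z_N}\sigma^2_{\mathrm{BD}}(\varphi)=K\sigma^2_{\mathrm{BD}}(\varphi).\qquad∎$$

### A.2. Proof of Lemma 2

Apply Fourier inversion to the stage of the added point in $u(X+(i,0))$. In $v_{\mathbf n}(y;I,i)$, frequency zero contributes $u_{\mathbf n}(y+e_i;I)$, and each letter $m$ contributes $u_{\mathbf nm}(y;I,i)$. Subtracting $u_{\mathbf n}(y;I)$ gives the third equation in (4).

As in Zachary (2007), we compare the chain with one in which departing points are immediately renewed. For a point $\xi\in x$ on component $i(\xi)$, let $x^\xi$ be $x$ with the stage of $\xi$ advanced modulo $k$. If $x$ has counts $y$, the Poisson equation reads

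$$\varphi(y)=k\sum_{\xi\in x}\{u(x)-u(x^\xi)\}+k\sum_{\xi\text{ in stage }k-1}v(x-\xi;i(\xi))-\sum_i\lambda_i(y)v(x;i).$$

Substitute $x=X$, multiply by $\zeta^{-\sum_qn_qJ_q}$, and take expectations.

- In the first sum, untagged points contribute zero, and the $q$th tagged point contributes $r_{n_q}u_{\mathbf n}$.
- The untagged points of the second sum, together with the third sum, contribute $\nabla^*v_{\mathbf n}$.
- The $q$th tagged point of the second sum contributes $\zeta^{n_q}v_{\mathbf n\setminus q}(y;I\setminus q,i_q)$.

The left side gives $\varphi$ for the empty word and zero otherwise. Also, $u_{\mathbf n}(y;I)$ is unchanged when $\mathbf n$ and $I$ are permuted together. Thus $\nabla^*v_\varnothing=\varphi$ and, for nonempty $\mathbf n$,

$$\nabla^*v_{\mathbf n}(y;I)=-\sum_qt_{\mathbf n\setminus q,\,n_q}(y;I\setminus q,i_q).$$

This completes (4). Pairing with $u_{\mathbf n}$ gives (5), since the weights in the inner product are symmetric in $I$. Summing (5) over words of length $\ell+1$ gives

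$$P_{\ell+1}=-\frac1{\ell!}\sum_{|\mathbf n|=\ell}\sum_m\operatorname{Re}\langle t_{\mathbf n,m},u_{\mathbf nm}\rangle.\tag{10}$$

The identities $|r_m|^2=2k\operatorname{Re}r_m$ and $\zeta^m\overline{r_m}=k(\zeta^m-1)$ imply

$$\frac{\|t_{\mathbf n,m}\|^2}{2k}=\operatorname{Re}\langle t_{\mathbf n,m},u_{\mathbf nm}\rangle-\operatorname{Re}\langle v_{\mathbf n},u_{\mathbf nm}\rangle+\frac{\|v_{\mathbf n}\|^2}{2k}.$$

Sum over the $k-1$ letters and use $\sum_mu_{\mathbf nm}=v_{\mathbf n}-\nabla u_{\mathbf n}$ to obtain

$$D_{\mathbf n}=\operatorname{Re}\langle v_{\mathbf n},\nabla u_{\mathbf n}\rangle+\sum_m\operatorname{Re}\langle t_{\mathbf n,m},u_{\mathbf nm}\rangle.$$

Together with (10), this proves the equality in (6).

Finally, we use the standard root-of-unity sums

$$\sum_m\frac{\zeta^m}{r_m}=-\frac{k-1}{2k},\qquad\sum_m\frac1{|r_m|^2}=\frac{k^2-1}{12k^2}=\frac b{2k}.\tag{11}$$

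The first, with (4), gives $\nabla u_{\mathbf n}-av_{\mathbf n}=-\sum_mt_{\mathbf n,m}/r_m$. The second, with the Cauchy–Schwarz inequality, then gives the inequality in (6). ∎

### A.3. Proof of Theorem 2

The arrival rate is $\alpha$ with no points present, and $M=1/c$ with one point present. A cycle consists of an idle period $\xi/\alpha$, with $\xi$ standard exponential, followed by an independent busy period. Let $B$ be the length of the busy period and $A$ the integral of $S$ over it. The law of $(A,B)$ does not depend on $\alpha$.

We have $E(C)=Z/\alpha$. By the occupation formula, the expected times per cycle with one and two points are $1$ and $M/2$. Hence $E(A)=1+M$, and the target mean is $\bar y=\alpha E(A)/Z$. Equation (1) becomes

$$\frac{\sigma_G^2(\varphi)}\alpha=\frac1ZE\bigl[(A-\bar yB-\bar y\xi/\alpha)^2\bigr].$$

As $\alpha\downarrow0$, we have $Z\to1$, and Fatou's lemma gives

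$$\liminf_{\alpha\downarrow0}\frac{\sigma_G^2(\varphi)}\alpha\ge E\bigl[\{A-\xi E(A)\}^2\bigr]=E(A^2).\tag{12}$$

For exponential service, $A$ and $B$ are square integrable, so the limit exists and equals $E(A^2)$. It therefore suffices to compare the two values of $E(A^2)$.

Let $N(r)$ be the expected number of further arrivals before the system empties, starting from one point with residual time $r$. By Wald's identity, the expected remaining integral of $S$ is $r+N(r)$. From two points with residual times $r$ and $r'$, it is $r+r'+N(|r-r'|)$.

Measuring time from the start of the busy period, $A^2=2\int_0^BS(t)\int_t^BS(s)\,\mathrm ds\,\mathrm dt$. The Markov property and the occupation formula give

$$\tfrac12E(A^2)=(1+2M)E(R)+E[N(R)]+M\,E[N(|R-R'|)],\tag{13}$$

where $R$ and $R'$ are independent stationary residual times.

For exponential service, $R$ and $|R-R'|$ are both standard exponential, and the number of further arrivals is geometric with mean $M$. Writing $\tau=1+c$, we obtain

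$$\tfrac12E_{\mathrm{BD}}(A^2)=1+3M+M^2=\frac{1+3c+c^2}{c^2}<\frac{\tau^3}{c^2}.\tag{14}$$

For general $G$, let $\psi$ be the $\tau$-periodic function equal to $x(\tau-x)$ on $[0,\tau]$. It is even and Lipschitz, and

$$\psi(x)=\frac{\tau^2}4-\min_{z\in\tau(\mathbb Z+1/2)}(x-z)^2.$$

We claim that

$$N(r)\ge\frac{\psi(r)}{2c^2}.\tag{15}$$

Let $T\sim G$. For $x\notin\tau\mathbb Z$, let $z$ attain the minimum above, so that $\psi'(x)=-2(x-z)$. Using $z-\tau$ in the minimum for $x-T$ gives

$$E[\psi(x-T)]\ge\frac{\tau^2}4-E[(x-z+\tau-T)^2]\ge\psi(x)+c\psi'(x)-2c^2,$$

because $E(\tau-T)=c$ and $E[(\tau-T)^2]\le2c^2$.

Start from one point with residual time $r$. An arrival occurs when that residual time equals $x\in(0,r)$ with density $c^{-1}e^{-(r-x)/c}$. After the next departure, the remaining point has residual time $r_1=|x-T|$. If there is no arrival, put $r_1=0$. Since $\psi(0)=0$,

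$$E[\psi(r_1)]+2c^2\operatorname{pr}(\text{arrival})\ge\int_0^rc^{-1}e^{-(r-x)/c}\{\psi(x)+c\psi'(x)\}\,\mathrm dx=\psi(r).$$

Iterating, with $0$ absorbing, gives $\psi(r)\le E[\psi(r_j)]+2c^2N(r)$ for every $j$. If $N(r)<\infty$, then almost surely $r_j=0$ eventually, and bounded convergence proves (15). If $N(r)=\infty$, the claim is immediate.

It remains to average $\psi$. Its Fourier series is

$$\psi(x)=\frac{\tau^2}6\sum_{j\ge1}\kappa_j\{1-\cos(\omega_jx)\},$$

where the $\kappa_j$ are proportional to $j^{-2}$ and sum to one, and $\omega_j$ is the $j$th positive solution of $e^{\mathrm i\omega\tau}=1$. At these frequencies,

$$|E(e^{\mathrm i\omega_jR})|=\frac{|E(e^{\mathrm i\omega_j(T-\tau)})-1|}{\omega_j}\le E|T-\tau|\le\sqrt2\,c.$$

Hence $E[\psi(R)]\ge\tau^2(1-2c)/6$ and $E[\psi(R-R')]\ge\tau^2(1-2c^2)/6$. Also $E(R)=E(T^2)/2\ge1/2$. Substituting these bounds and (15) into (13) yields

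$$\tfrac12E_G(A^2)\ge\frac12+\frac1c+\frac{\tau^2}{12c^2}\Bigl(\frac\tau c-4c\Bigr)=\frac{\tau^3}{12c^3}+\frac{4-c-2c^2}{6c}>\frac{\tau^3}{12c^3}.$$

By (12) and (14), the lower limit of $\sigma_G^2(\varphi)/\sigma^2_{\mathrm{BD}}(\varphi)$ as $\alpha\downarrow0$ exceeds $1/(12c)$. ∎

### A.4. Proof of Theorem 3

The lower bound is Theorem 2 with $c=k^{-1/2}$. For the upper bound, Lemma 1 allows us to assume finite support. We use the notation of Section 3. There is nothing to prove if $P_0=0$, so scale $\varphi$ to make $P_0=1$. By (7), it suffices to bound $\|p\|^2$.

Since $a\ge1/2$ and $b\le k/6$, equation (6) gives

$$\|v_\varnothing\|^2\le2,\qquad\sum_nD_n\le1,\qquad\sum_n\|v_n\|^2\le2,$$

$$\sum_{n,m}\|v_{nm}\|^2\le4,\qquad\sum_{n,m}\|\nabla u_{nm}-av_{nm}\|^2\le k/3.$$

Consequently, the numbers $z_{nm}=\|v_{nm}\|\,\|\nabla u_{nm}-av_{nm}\|$ have sum at most $2\sqrt k$.

Put $H=\sum_n|r_n|^{-1}$. A $k$th root of unity that lies $j\le k/2$ steps round the circle from $1$ is at distance at least $4j/k$ from it. Hence $H\le(1+\log k)/2$.

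We will twice use the following fact. If $\rho\ne0$, $\operatorname{Re}\rho\ge0$ and $x,\theta,\gamma,\delta\ge0$, then

$$|\rho x^2+\theta|\le\gamma+\delta x\quad\Longrightarrow\quad x\le(\gamma/|\rho|)^{1/2}+\delta/|\rho|.\tag{16}$$

This holds because $|\rho|x^2\le|\rho x^2+\theta|$.

*Pairs of letters that do not cancel.* We have $r_{n+m}=r_n+r_m-r_nr_m/k$ and

$$\frac{|r_nr_m|}k\le\frac{|r_n|^2+|r_m|^2}{2k}=\operatorname{Re}(r_n+r_m).$$

Therefore $|r_n+r_m|\ge|r_{n+m}|/2$. Since $\|u_{mn}\|=\|u_{nm}\|$, equation (5) for the word $nm$ reads

$$(r_n+r_m)\|u_{nm}\|^2+a\|v_{nm}\|^2=-\langle v_{nm},\nabla u_{nm}-av_{nm}\rangle-\zeta^m\langle v_n,u_{nm}\rangle-\zeta^n\langle v_m,u_{mn}\rangle.$$

For $m\ne-n$, it follows from (16) that

$$\|u_{nm}\|\le\Bigl(\frac{2z_{nm}}{|r_{n+m}|}\Bigr)^{1/2}+\frac{2(\|v_n\|+\|v_m\|)}{|r_{n+m}|}.$$

Define

$$s_n=\frac{\|v_n\|}{|r_n|}+\sum_{m\ne-n}\|u_{nm}\|.$$

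Apply the Cauchy–Schwarz inequality to the sum of square roots, and Young's convolution inequality on the residues modulo $k$ to the terms containing $\|v_m\|$. This gives

$$\Bigl(\sum_ns_n^2\Bigr)^{1/2}\le\Bigl(2H\sum_{n,m}z_{nm}\Bigr)^{1/2}+5\sqrt2\,H=O\bigl(k^{1/4}(\log k)^{1/2}\bigr).\tag{17}$$

*Single letters.* Equations (4) and (5) give

$$r_n\|u_n\|^2+\|v_n\|^2=\Bigl\langle v_n,\sum_mu_{nm}\Bigr\rangle-\zeta^n\langle v_\varnothing,u_n\rangle.$$

Expressing the term with $m=-n$ through $t_{n,-n}$ shows that

$$\Bigl\|\sum_mu_{nm}\Bigr\|\le\frac{\|t_{n,-n}\|}{|r_n|}+s_n.$$

A second use of (16) yields

$$\|u_n\|\le\frac{(\|v_n\|\,\|t_{n,-n}\|)^{1/2}}{|r_n|}+\Bigl(\frac{\|v_n\|s_n}{|r_n|}\Bigr)^{1/2}+\frac{\sqrt2}{|r_n|}.\tag{18}$$

Now sum over $n$. For the first terms, observe that

$$\|v_n\|\,\|t_{n,-n}\|\le\sqrt k\Bigl(\frac{\|v_n\|^2}2+\frac{\|t_{n,-n}\|^2}{2k}\Bigr)\le\sqrt k\,D_n.$$

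By (11), $\sum_n|r_n|^{-2}\le1/12$. The first terms of (18) thus have sum at most $(\sqrt k/12)^{1/2}$. By (17), the second terms have sum at most

$$H^{1/2}\Bigl(\sum_n\|v_n\|s_n\Bigr)^{1/2}=O\bigl(k^{1/8}(\log k)^{3/4}\bigr).$$

The third terms sum to $\sqrt2H$. Since $p=v_\varnothing-\sum_nu_n$, we conclude that

$$\|p\|\le\Bigl(\frac{\sqrt k}{12}\Bigr)^{1/2}+O\bigl(k^{1/8}(\log k)^{3/4}\bigr),$$

with an absolute implied constant. Squaring and applying (7) proves the upper bound on $L(\mathrm E_k)$.

For the two asymptotic equivalences, Theorem 2 gives one direction for every $G$. The other follows by taking $G=\mathrm E_k$ with $k=\lceil c^{-2}\rceil$ and using (2). ∎
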